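\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\nbf}{\nabla\mathbf{f}}

\title{A Short Proof of the High-Probability Guarantees\\ of Decentralized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armacki and Sayed proved that decentralized stochastic gradient descent (DSGD) with light-tailed noise converges in high probability (HP), with a linear speed-up in the number of users, for both non-convex and strongly convex costs. Their two theorems have separate proofs. Both rely on a dimension-dependent vector concentration inequality, and the strongly convex one runs through three nested recursions for moment-generating functions. We derive both theorems, after correcting a few slips in their printed statements, from one elementary lemma that turns a Lyapunov inequality for the noiseless iteration into an HP bound for the noisy one. What remains for each class of costs is a short deterministic calculation. The proof imports no concentration result and needs no preliminary bound on the iterates or on the consensus gap. It also gives somewhat more: the bounds are dimension-free, and for strongly convex costs the step-size no longer depends on the network or on the noise.
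\end{abstract}

\section{Introduction}

In decentralized learning, a group of users fits a common model without a server. Each user keeps its own data and exchanges estimates with its neighbours in a network. The basic method for this task is decentralized stochastic gradient descent (DSGD). Its main attraction is the linear speed-up: after a transient, $n$ users progress as fast as one user with $n$ times as many samples.

This is well understood in the mean-squared error (MSE) sense. However, an MSE bound controls a single run with confidence $1-\delta$ only at the price of a factor $1/\delta$. A high-probability (HP) bound replaces that factor by $\log(1/\delta)$. \citet{AS} obtained the first HP bounds for DSGD with a linear speed-up. After $T$ iterations in dimension $d$, their leading terms are
\[
\frac{\log(2d/\delta)}{\sqrt{nT}}\quad\text{for non-convex costs},
\qquad
\frac{\log(2d/\delta)}{nT}\quad\text{for strongly convex costs}.
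\]
The purpose of this paper is to give a short, common proof of these two results, including their higher-order terms.

\subsection{Literature Review}

We concentrate on the works whose results or techniques bear on the proof.

\textbf{Centralized HP Convergence.} Bounds on the moment-generating function (MGF) are the usual route to HP guarantees under light tails \citep{Nem,LO}. \citet{Harvey} exploit the fact that the variance of the error martingale is controlled by the error itself. \citet{Liu}, following an argument of \citet{CL}, absorb this variance by letting the MGF parameter decrease over time while keeping it within a constant factor of its initial value. \citet{LZ} take the parameter to be the reciprocal of a partial sum of variances. We use this device, and the case $m=1$ of our Lemma~\ref{lm:noise} is a form of the one-step estimate of \citet[Lemma 2.2 and Theorem 3.3]{Liu}. Dimension-free concentration for sums of random vectors is classical \citep{Pinelis}; we prove the little that we need.

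\textbf{Decentralized MSE Convergence.} \citet{Lian} and \citet{Kol} establish the linear speed-up by tracking the network average and the consensus gap. \citet{Pu} combine the two in one Lyapunov function, with a weight on the consensus gap proportional to the step-size, and determine the transient time. Comparison with a noiseless centralized recursion appears in \citet{CS}, and \citet{LM} develop the view of the iteration as a contraction. Our deterministic calculations draw on all of these ideas. Recent refinements of the analysis in expectation include \citet{Ver} and \citet{Tak}.

\textbf{Decentralized HP Convergence.} \citet{Lu} analyze DSGD under bounded gradients, without a speed-up. \citet{AS}, the work closest to ours, remove that assumption and obtain the speed-up. Later papers treat gradient tracking \citep{ACSa}, again through separate MGF bounds for the consensus quantities and with a $\log d$ factor, and clipping under heavy tails \citep{ACSb}. \citet{Zhu} simplify the HP analysis in centralized and federated settings, but do so by changing the algorithm to use batched updates. We know of no other proof of the theorems of \citet{AS}.

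\subsection{Contributions}

We prove Theorems 3.4 and 3.7 of \citet{AS}, which appear here as Corollaries~\ref{cor:nc} and~\ref{cor:sc}. All the probability is contained in Lemmas~\ref{lm:noise} and~\ref{lm:transfer}, which make no assumption on the costs. Along the way we remove the factor $\log d$ and several step-size restrictions. For strongly convex costs we also dispense with a shared initialization and with second derivatives.

In four places the printed statements of \citet{AS} differ from what their proofs support. We follow the proofs. Appendix~\ref{app:printed} lists the differences and shows by example that corrections are needed.

\textbf{Novelty.} The simplification has three sources. First, we state the one-step MGF estimate for an arbitrary non-negative smooth function, in a form that composes with itself. Composing it over users gives the speed-up, and composing it over time gives the HP bound. Second, we apply it to a single potential containing both the error of the average and the consensus gap, and let part of the spectral gap absorb the fluctuations of the latter. Third, for strongly convex costs we choose the weight on the consensus gap backwards from the last iteration. Together with a weighted contraction inequality (Lemma~\ref{lm:contract}), this lets one potential control the users' own models without losing the speed-up.

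\textbf{Paper Organization.} Section~\ref{sec:setup} describes the method, Section~\ref{sec:main} states the results, Section~\ref{sec:outline} explains the proofs and compares them with the original ones, and Section~\ref{sec:conc} concludes. Complete proofs are in the Appendix.

\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. Bold letters denote stacks $\bx=(x_1,\dots,x_n)\in\R^{nd}$, with inner product $\langle\bx,\by\rangle_n=\frac1n\sum_i\langle x_i,y_i\rangle$ and norm $\|\cdot\|_n$. The average block is $\bar x=\frac1n\sum_ix_i$, and $\tilde\bx$ has blocks $x_i-\bar x$, so that
\begin{equation}\label{eq:split}
\langle\bx,\by\rangle_n=\langle\bar x,\bar y\rangle+\langle\tilde\bx,\tilde\by\rangle_n .
\end{equation}
The consensus gap is $D(\bx)=\|\tilde\bx\|_n^2$. The symbol $\bigO(\cdot)$ hides absolute constants only. Empty sums and maxima are zero, and a step-size constraint with zero denominator is void.

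\section{Problem Setup and DSGD}\label{sec:setup}

The $n$ users wish to minimize $f=\frac1n\sum_{i\in[n]}f_i$ over $\R^d$. User $i$ starts from a deterministic point $x_i^1$. In iteration $t$ it observes a noisy gradient $\nabla f_i(x_i^t)+z_i^t$, takes a step of deterministic size $\alpha_t>0$, and averages the result with its neighbours using the weights $W=[w_{ij}]$:
\[
x_i^{t+1}=\sum_{j\in[n]}w_{ij}\big(x_j^t-\alpha_t\nabla f_j(x_j^t)-\alpha_tz_j^t\big).
\]
With $\bW=W\otimes I_d$ and $\nbf(\bx)=(\nabla f_1(x_1),\dots,\nabla f_n(x_n))$, this reads
\begin{equation}\label{eq:dsgd}
\bx^{t+1}=\bW\big(\bx^t-\alpha_t\nbf(\bx^t)-\alpha_t\bz^t\big).
\end{equation}

\section{Main Results}\label{sec:main}

Subsection~\ref{sub:prelim} contains the assumptions and the two probabilistic lemmas. Subsections~\ref{sub:nc} and~\ref{sub:sc} apply them to the two classes of costs.

\subsection{Preliminaries}\label{sub:prelim}

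Let $\F_t$ be generated by $\bx^1,\dots,\bx^t$, let $\E_t=\E[\,\cdot\mid\F_t]$, and let $J=\frac1n\mathbf 1\mathbf 1^\top$.

\medskip
\noindent\textbf{(A1)} $W$ is doubly stochastic and $\lambda:=\|W-J\|<1$.

\noindent\textbf{(A2)} $f^\star:=\inf f>-\infty$.

\noindent\textbf{(A3)} Every $f_i$ is $L$-smooth.

\noindent\textbf{(A4)} Given $\F_t$, the vectors $z_1^t,\dots,z_n^t$ are independent and centered, and $\E_t\exp(\|z_i^t\|^2/\sigma_i^2)\le e$ for constants $\sigma_i>0$.

\noindent\textbf{(A5)} $\|\nabla f_i(x)\|^2\le A^2+B^2\|\nabla f(x)\|^2$ for all $i$ and $x$.

\noindent\textbf{(A6)} Every $f_i$ is $\mu$-strongly convex.
\medskip

These conditions hold in the setting of \citet{AS}, whose labels we keep. In particular, independent samples give the conditional independence in (A4). Put
\[
\sigma^2=\frac1n\sum_i\sigma_i^2,\quad \bar\sigma=\max_i\sigma_i,\quad
\Delta_f=f(\bar x^1)-f^\star,\quad \Delta_x=D(\bx^1),\quad
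\rho=\frac{2\lambda^2}{1+\lambda}.
\]

\begin{lemma}\label{lm:noise}
Let $\phi:\R^d\to[0,\infty)$ be $\beta$-smooth. Let $z_1,\dots,z_m$ be independent and centered, with $\E\exp(\|z_j\|^2/\varsigma_j^2)\le e$, and put $s=\beta\sum_j\varsigma_j^2$. Then, for all $x\in\R^d$ and $r>0$,
\[
\E\exp\Big(\frac{\phi(x+z_1+\dots+z_m)}{r+4s}\Big)\le\exp\Big(\frac{\phi(x)+s/2}{r}\Big).
\]
\end{lemma}

In expectation, the noise raises $\phi$ by at most $s/2$. Lemma~\ref{lm:noise} says that the same is true inside the exponential, if the scale $r$ is raised by $4s$. The next lemma applies this to DSGD.

\begin{lemma}\label{lm:transfer}
Let \textup{(A1)} and \textup{(A4)} hold. For $t\in[N]$ let
\[
V_t(\bx)=\phi_t(\bar x)+q_tD(\bx),
\]
where $q_t\ge0$ and $\phi_t\ge0$ is $\beta_t$-smooth with $\beta_t>0$. Let $b_t\ge0$ be constants and $H\ge0$ a continuous function on $\R^{nd}$. All of these are deterministic. Suppose that for every $t<N$ and every $\bx\in\R^{nd}$, the point $\bu=\bx-\alpha_t\nbf(\bx)$ satisfies
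\begin{equation}\label{eq:lyap}
\phi_{t+1}(\bar u)+\rho\,q_{t+1}D(\bu)+H(\bx)\le V_t(\bx)+b_t .
\end{equation}
Then, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
V_N(\bx^N)+\sum_{t<N}H(\bx^t)\le 2V_1(\bx^1)+2\sum_{t<N}(b_t+\rho\sigma^2p_t)+S+(16S+64Q)\log(1/\delta),
\]
where
\[
p_t=q_{t+1}\alpha_t^2,\qquad S=\frac{\sigma^2}{n}\sum_{t<N}\beta_{t+1}\alpha_t^2,\qquad
Q=\frac{\lambda^2\bar\sigma^2}{n(1-\lambda)}\max_{t<N}p_t .
\]
\end{lemma}

Condition~\eqref{eq:lyap} involves no noise. With $\lambda^2$ in place of $\rho\in[\lambda^2,\lambda]$, it would be an ordinary Lyapunov inequality for decentralized gradient descent. Both coefficients of $\log(1/\delta)$ carry the factor $1/n$.

\subsection{Non-Convex Costs}\label{sub:nc}

Taking $\phi_t=f-f^\star$ in Lemma~\ref{lm:transfer} gives the following.

\begin{theorem}\label{thm:nc}
Let \textup{(A1)--(A5)} hold and let $\alpha_t\equiv\alpha\le\min\big\{\frac1L,\frac{1-\lambda}{4\lambda LB}\big\}$. For any $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
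\begin{align*}
\frac1{nT}\sum_{t\in[T]}\sum_{i\in[n]}\|\nabla f(x_i^t)\|^2
=\bigO\bigg(&\frac{\Delta_f}{\alpha T}+\frac{\alpha L\sigma^2\log(2/\delta)}{n}+\frac{L^2\Delta_x}{(1-\lambda)T}\\
&+\frac{\alpha^2\lambda^2L^2}{(1-\lambda)^2}\Big(A^2+(1-\lambda)\sigma^2+\frac{\bar\sigma^2\log(1/\delta)}{nT}\Big)\bigg).
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:nc}
Let \textup{(A1)--(A5)} hold and let $\alpha_t\equiv\min\big\{C,\frac{\sqrt n}{\sigma\sqrt{15LT}}\big\}$, where
\[
0<C\le\min\bigg\{\frac1L,\ \frac{1-\lambda}{4\lambda LB},\ \Big(\frac{n(1-\lambda)^2}{\bar\sigma^2\lambda^2L^2}\Big)^{1/3}\bigg\}.
\]
Then, with probability at least $1-\delta$, the left-hand side in Theorem~\ref{thm:nc} is
\[
\bigO\bigg(\frac{\sigma\sqrt L\big(\Delta_f+\log(2/\delta)\big)}{\sqrt{nT}}+\frac{\Delta_f+\log(1/\delta)}{CT}+\frac{L^2\Delta_x}{(1-\lambda^2)T}+\frac{n\lambda^2L(A^2+\sigma^2)}{\sigma^2(1-\lambda)^2T}\bigg).
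\]
The third constraint on $C$ is not needed if $\delta\ge e^{-T}$.
\end{corollary}

\emph{Comparison with \citet{AS}.} Corollary~\ref{cor:nc} is their Theorem 3.4, with $\log(2/\delta)$ in place of $\log(2d/\delta)$ and without two of their five constraints on $C$. The third constraint contains $\lambda^{2/3}$, as in their proof. Their statement misprints this as $\lambda^2$; see Appendix~\ref{app:printed}.

\emph{Heterogeneity.} \citet{AS} expect that (A5) can be weakened to the averaged condition $\frac1n\sum_i\|\nabla f_i(x)\|^2\le A^2+B^2\|\nabla f(x)\|^2$. This is so. Both statements above hold under that condition, with $\max\{B,1\}$ in place of $B$, and only one line of the proof changes.

\subsection{Strongly Convex Costs}\label{sub:sc}

Let $x^\star$ be the minimizer of $f$, and put $\kappa=L/\mu$, $\zeta^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$ and $R=\|\bar x^1-x^\star\|$. We need one deterministic fact about the local gradient step.

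\begin{lemma}\label{lm:contract}
Let \textup{(A3)} and \textup{(A6)} hold, and let $0<\alpha\le1/L$ and $c\in[0,1]$. For $\bx,\by\in\R^{nd}$, put $\bh=\bx-\by$ and $\bv=\bh-\alpha(\nbf(\bx)-\nbf(\by))$. Then
\[
\|\bar v\|^2+cD(\bv)\le(1-\alpha\mu)\Big(\|\bar h\|^2+\min\{1,c+\alpha L\}D(\bh)\Big).
\]
\end{lemma}

For $c=1$ this is the usual contraction of a gradient step. The lemma says that the contraction survives a smaller weight on the consensus gap, at the cost of adding $\alpha L$ to that weight.

\begin{theorem}\label{thm:sc}
Let \textup{(A1)--(A4)} and \textup{(A6)} hold, and let $\alpha_t=\frac{6}{\mu(t+t_0)}$ with $t_0\ge6\kappa$. For any $T\ge1$ and $\delta\in(0,1)$, writing $\tau=T+t_0$, with probability at least $1-\delta$,
\begin{align*}
\frac1n\sum_{i\in[n]}\big(f(x_i^T)-f^\star\big)=\bigO\bigg(&\frac{\kappa\sigma^2\log(2/\delta)}{\mu n\tau}
+\frac{\kappa\lambda^2}{\mu(1-\lambda)\tau^2}\Big(\kappa\sigma^2+\frac{\kappa\zeta^2}{1-\lambda}+\frac{\bar\sigma^2\log(1/\delta)}{n}\Big)\\
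&+\frac{t_0^3(\Delta_f+L\Delta_x)}{\tau^3}+\frac{\kappa^3\lambda^2Lt_0R^2}{(1-\lambda)^2\tau^3}\bigg).
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:sc}
In Theorem~\ref{thm:sc}, suppose also that the users share their initial model, that $t_0\ge\frac{\kappa\lambda^2\bar\sigma^2}{\mu(1-\lambda)}$, and that $0<\nu\le\min\{1,\frac{\mu}{\kappa\sigma^2}\}$. Then, with probability at least $1-\delta$, the left-hand side is
\[
\bigO\bigg(\frac{\nu^{-1}\log(2/\delta)}{n\tau}
+\frac{\kappa^2}{\mu}\cdot\frac{\lambda^2}{(1-\lambda)\tau^2}\Big(\sigma^2+\frac{\zeta^2}{1-\lambda}\Big)
+\frac{t_0^3\Delta_f}{\tau^3}+\frac{\kappa^3\lambda^2Lt_0R^2}{(1-\lambda)^2\tau^3}\bigg).
\]
\end{corollary}

\emph{Comparison with \citet{AS}.} Corollary~\ref{cor:sc} contains their Theorem 3.7 in the form that its proof supports. Its conditions on $t_0$ and $\nu$ follow from theirs, including the condition $\alpha_t\le\frac1{2L}$ of their descent lemma. Their full bound has these four terms and, in addition, a $\log d$ term, a factor of order $\kappa^2$ on $\zeta^2$, and a term of order $\tau^{-3}\log\tau$. The printed theorem omits the condition $\alpha_t\le\frac1{2L}$, divides $\Delta_f$ by $n$, and has a different coefficient in place of $\kappa^2/\mu$. Appendix~\ref{app:printed} treats these points. It also recovers the version in their main text exactly as printed, provided its higher-order terms are left unspecified.

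\emph{Network effect and transient time.} The choice $t_0=6\kappa$ is valid for every network and noise level. With the other parameters fixed, the first term dominates once $\tau$ is of order $\max\{\frac n{1-\lambda},\frac{n\zeta^2}{(1-\lambda)^2}\}$. For fixed $n\zeta^2$ this is the transient time reported by \citet{AS}. For fixed $\zeta>0$ it is the time $n/(1-\lambda)^2$ of \citet{Pu}.

\section{Proof Outlines and Discussion}\label{sec:outline}

\emph{Proof sketch of Lemma~\ref{lm:transfer}.} The average receives $n$ independent perturbations $-\alpha_tz_i^t/n$. By Lemma~\ref{lm:noise}, they raise the scale by $4S$ in total over the whole run. If we start from a scale of at least $4S$, it never more than doubles. The consensus gap is bounded by a sum of $n$ independent squares, so its MGF factorizes. Here we keep the scale fixed and pay by weakening the mixing factor from $\lambda^2$ to $\rho$.

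\emph{Proof sketch of Theorem~\ref{thm:nc}.} The descent inequality for $f(\bar x)$ has the error term $\alpha L^2D(\bx)$, while mixing removes a fraction $1-\lambda$ of $D(\bx)$. The weight $q=\alpha L^2/(1-\lambda)$ balances the two and gives~\eqref{eq:lyap}.

\emph{Proof sketch of Theorem~\ref{thm:sc}.} Let $y^t$ be noiseless gradient descent on $f$. The potential is a multiple of $\|\bar x-y^t\|^2+\omega_tD(\bx)$. The choice $\omega_t=1$ would control the users' models but lose the speed-up. The choice $\omega_t=\alpha_tL/(1-\lambda)$ would keep the speed-up but give the right rate only for the average. Lemma~\ref{lm:contract} suggests the backward recursion $\omega_T=1$, $\omega_t=\min\{1,\lambda\omega_{t+1}+\alpha_tL\}$, which passes from the first choice to the second at a geometric rate and has both properties.

\emph{Comparison with the original proofs.} \citet{AS} obtain the speed-up from the concentration inequality of \citet{Jin}, converting a tail bound into moments and then into an MGF bound. Here that step is the induction on $m$ in Lemma~\ref{lm:noise}. For non-convex costs, they unroll the consensus recursion and then bound three MGFs. For strongly convex costs, they solve an MGF recursion for the iterates, insert it into a second one for the consensus gap, and insert that into a third one for the optimality gap, using time-dependent H\"older exponents. Two further lemmas on scalar sequences and a union bound finish their proof. Here one telescoping inequality, \eqref{eq:step} below, replaces these steps for both classes of costs.

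\section{Conclusion}\label{sec:conc}

Under light-tailed noise, the HP guarantees of DSGD follow from a Lyapunov inequality for the noiseless method and one elementary MGF estimate. It would be interesting to find a similar reduction for gradient tracking, where the potential must also contain the tracking error.

\appendix

\section{Introduction}

Appendix~\ref{app:ineq} records the textbook inequalities that we use. Appendix~\ref{app:tech} proves the two probabilistic lemmas, and Appendices~\ref{app:nc} and~\ref{app:sc} prove the theorems. Appendix~\ref{app:printed}, on which nothing else depends, concerns the printed statements of \citet{AS}.

\section{Useful Inequalities}\label{app:ineq}

The first two propositions are standard; see \citet[Chapters 1 and 2]{Nes}.

\begin{proposition}\label{pr:smooth}
If $\phi$ is $\beta$-smooth, then $\phi(x+z)\le\phi(x)+\langle\nabla\phi(x),z\rangle+\frac\beta2\|z\|^2$. If also $\phi\ge0$, then $\|\nabla\phi(x)\|^2\le2\beta\phi(x)$, and hence $\phi(x+z)\le2\phi(x)+\beta\|z\|^2$.
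\end{proposition}

\begin{proposition}\label{pr:convex}
Let $\psi$ be $L$-smooth and $\mu$-strongly convex, and let $g=\nabla\psi(x)-\nabla\psi(y)$. Then $\langle g,x-y\rangle\ge\max\{\mu\|x-y\|^2,\|g\|^2/L\}$. A gradient step on $\psi$ of size $\alpha\le1/L$ multiplies both the optimality gap and the squared distance to the minimizer by at most $1-\alpha\mu$.
\end{proposition}

\begin{proposition}\label{pr:mix}
Under \textup{(A1)}, $\bW$ preserves averages and $D(\bW\bx)\le\frac{\lambda^2}{n}\sum_i\|x_i-y\|^2$ for every $y\in\R^d$. Moreover,
\begin{equation}\label{eq:young}
\rho D(\bx+\by)\le\lambda D(\bx)+\frac{2\lambda^2}{1-\lambda}\|\by\|_n^2 .
\end{equation}
\end{proposition}

\begin{proof}
The first claims follow from $JW=J$, from $(I-J)W=(W-J)(I-J)$, and from the fact that $\bar x$ minimizes $y\mapsto\sum_i\|x_i-y\|^2$. Inequality~\eqref{eq:young} is trivial for $\lambda=0$. Otherwise, take $\theta=\frac{1-\lambda}{2\lambda}$ in Young's inequality $D(\bx+\by)\le(1+\theta)D(\bx)+(1+\theta^{-1})\|\by\|_n^2$.
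\end{proof}

\section{Technical Results}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lm:noise}]
First let $m=1$ and drop the index. For $0\le b\le\varsigma^{-2}$ and $v\in\R^d$, we have the well-known bounds
\begin{equation}\label{eq:basic}
\E e^{b\|z\|^2}\le e^{b\varsigma^2},\qquad \E e^{\langle v,z\rangle}\le e^{\varsigma^2\|v\|^2}.
\end{equation}
The first is Jensen's inequality. The second follows from the first as in \citet{Nem}: if $\varsigma\|v\|\le1$, use $e^y\le y+e^{y^2}$ and $\E z=0$; otherwise use $\langle v,z\rangle\le\frac12\varsigma^2\|v\|^2+\frac{1}{2\varsigma^2}\|z\|^2$.

Let $\theta=1/(r+4s)$, so that $\theta\beta\le\varsigma^{-2}$. Proposition~\ref{pr:smooth}, the Cauchy--Schwarz inequality and~\eqref{eq:basic} give
\begin{align*}
\E e^{\theta\phi(x+z)}
&\le e^{\theta\phi(x)}\big(\E e^{2\theta\langle\nabla\phi(x),z\rangle}\big)^{1/2}\big(\E e^{\theta\beta\|z\|^2}\big)^{1/2}\\
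&\le\exp\big(\theta\phi(x)+2\theta^2\varsigma^2\|\nabla\phi(x)\|^2+\theta s/2\big)
\le\exp\big(\theta(1+4s\theta)\phi(x)+\theta s/2\big).
\end{align*}
Since $\theta\le\theta(1+4s\theta)\le\theta/(1-4s\theta)=1/r$, the case $m=1$ follows.

For $m>1$, put $s'=\beta\sum_{j<m}\varsigma_j^2$ and $X=x+\sum_{j<m}z_j$. Condition on $X$ and apply the case just proved, with $r+4s'$ in place of $r$:
\[
\E\exp\Big(\frac{\phi(X+z_m)}{r+4s}\Big)\le\exp\Big(\frac{s-s'}{2r}\Big)\,\E\exp\Big(\frac{\phi(X)}{r+4s'}\Big).
\]
Induction on $m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:transfer}]
The case $N=1$ is trivial, so let $N\ge2$. Put $s_t=\beta_{t+1}\alpha_t^2\sigma^2/n$ and define the scales
\[
r_1=4S+16Q,\qquad r_{t+1}=r_t+4s_t .
\]
They increase, and $r_N=r_1+4S\le2r_1$. Fix $t<N$ and condition on $\F_t$. Then $\bu=\bx^t-\alpha_t\nbf(\bx^t)$ is fixed, and $\bx^{t+1}=\bW(\bu-\alpha_t\bz^t)$ by~\eqref{eq:dsgd}.

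\emph{The average.} Since $\bar x^{t+1}=\bar u-\sum_i\alpha_tz_i^t/n$, Lemma~\ref{lm:noise} with $\varsigma_i=\alpha_t\sigma_i/n$ gives
\begin{equation}\label{eq:avg}
\E_t\exp\Big(\frac{\phi_{t+1}(\bar x^{t+1})}{r_{t+1}}\Big)\le\exp\Big(\frac{\phi_{t+1}(\bar u)+s_t/2}{r_t}\Big).
\end{equation}

\emph{The consensus gap.} From $r_t\ge16Q$ and $\lambda^2=\rho(1+\lambda)/2$ we get, for every $i$,
\[
\lambda^2\big(r_t+8\rho p_t\sigma_i^2/n\big)\le\lambda^2r_t+8\rho(1-\lambda)Q\le\rho r_t .
\]
Proposition~\ref{pr:mix} with $y=\bar u$ therefore yields
\[
\frac{q_{t+1}D(\bx^{t+1})}{r_t}\le\sum_{i\in[n]}\frac{\rho q_{t+1}\|u_i-\bar u-\alpha_tz_i^t\|^2/n}{r_t+8\rho p_t\sigma_i^2/n}.
\]
The summands are independent. Apply Lemma~\ref{lm:noise} to each, with $m=1$, $\phi=\rho q_{t+1}\|\cdot\|^2/n$ and $s=2\rho p_t\sigma_i^2/n$, and multiply the results:
\begin{equation}\label{eq:cons}
\E_t\exp\Big(\frac{q_{t+1}D(\bx^{t+1})}{r_t}\Big)\le\exp\Big(\frac{\rho q_{t+1}D(\bu)+\rho\sigma^2p_t}{r_t}\Big).
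\end{equation}

\emph{Telescoping.} Let $Y_t=V_t(\bx^t)+\sum_{k<t}H(\bx^k)$ and $m_t=b_t+s_t/2+\rho\sigma^2p_t$. All terms of $Y_{t+1}$ are non-negative, so
\[
\frac{Y_{t+1}}{2r_{t+1}}\le\frac{\phi_{t+1}(\bar x^{t+1})}{2r_{t+1}}+\frac{q_{t+1}D(\bx^{t+1})}{2r_t}+\frac{1}{2r_t}\sum_{k\le t}H(\bx^k).
\]
The last sum is $\F_t$-measurable. By the Cauchy--Schwarz inequality, \eqref{eq:avg}, \eqref{eq:cons} and then~\eqref{eq:lyap},
\begin{equation}\label{eq:step}
\E_t\exp\Big(\frac{Y_{t+1}}{2r_{t+1}}\Big)\le\exp\Big(\frac{Y_t+m_t}{2r_t}\Big).
\end{equation}
Take expectations, iterate, and use $r_1\le r_t\le2r_1$ to obtain
\[
\E\exp\Big(\frac{Y_N}{4r_1}\Big)\le\exp\Big(\frac{Y_1+\sum_{t<N}m_t}{2r_1}\Big).
\]
By Markov's inequality, $Y_N\le2Y_1+2\sum_{t<N}m_t+4r_1\log(1/\delta)$ with probability at least $1-\delta$. This is the claim.
\end{proof}

\section{Proofs for Non-Convex Costs}\label{app:nc}

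\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Fix $\bx$, and let $\bg=\nbf(\bx)$, $\bu=\bx-\alpha\bg$ and $M(\bx)=2\|\nabla f(\bar x)\|^2+2L^2D(\bx)$. By (A3) and (A5),
\begin{equation}\label{eq:three}
\|\bar g-\nabla f(\bar x)\|^2\le L^2D(\bx),\qquad
\frac1n\sum_i\|\nabla f(x_i)\|^2\le M(\bx),\qquad
\|\bg\|_n^2\le A^2+B^2M(\bx).
\end{equation}
Since $\alpha L\le1$, Proposition~\ref{pr:smooth} gives
\begin{align*}
f(\bar u)&\le f(\bar x)-\alpha\langle\nabla f(\bar x),\bar g\rangle+\frac\alpha2\|\bar g\|^2
=f(\bar x)-\frac\alpha2\|\nabla f(\bar x)\|^2+\frac\alpha2\|\bar g-\nabla f(\bar x)\|^2\\
&\le f(\bar x)-\frac\alpha4M(\bx)+\alpha L^2D(\bx).
\end{align*}
Put $q=\frac{\alpha L^2}{1-\lambda}$ and $b=\frac{2\alpha^3\lambda^2L^2A^2}{(1-\lambda)^2}$. By~\eqref{eq:young} and $4\alpha\lambda LB\le1-\lambda$,
\[
\rho qD(\bu)\le\lambda qD(\bx)+\frac{2\alpha^3\lambda^2L^2}{(1-\lambda)^2}\big(A^2+B^2M(\bx)\big)\le\lambda qD(\bx)+b+\frac\alpha8M(\bx).
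\]
Add the two displays. Since $\alpha L^2+\lambda q=q$, we obtain~\eqref{eq:lyap} with $\phi_t=f-f^\star$, $\beta_t=L$, $q_t=q$, $b_t=b$ and $H=\frac\alpha8M$. Apply Lemma~\ref{lm:transfer} with $N=T+1$, for which
\[
V_1(\bx^1)=\Delta_f+q\Delta_x,\quad \rho p_t\le\frac{2\alpha^3\lambda^2L^2}{1-\lambda},\quad
S=\frac{T\alpha^2L\sigma^2}{n},\quad Q=\frac{\alpha^3\lambda^2L^2\bar\sigma^2}{n(1-\lambda)^2}.
\]
Drop $V_N\ge0$, divide by $\alpha T/8$, and use the second inequality in~\eqref{eq:three}.
\end{proof}

Under averaged heterogeneity, comparing $\nabla f_i(x_i)$ with $\nabla f_i(\bar x)$ replaces the last inequality in~\eqref{eq:three} by $\|\bg\|_n^2\le2A^2+\max\{B,1\}^2M(\bx)$. The rest of the proof is the same.

\begin{proof}[Proof of Corollary~\ref{cor:nc}]
In Theorem~\ref{thm:nc}, use $\frac1\alpha\le\frac1C+\frac{\sigma\sqrt{15LT}}{\sqrt n}$, $\alpha^2\le\frac{n}{15\sigma^2LT}$ and $\frac1{1-\lambda}\le\frac2{1-\lambda^2}$. This handles every term except the one containing $\bar\sigma$. By $\alpha\le C$ and the third constraint on $C$, that term is at most $\frac{\log(1/\delta)}{CT}$. If $\delta\ge e^{-T}$, we can instead use $\bar\sigma^2\le n\sigma^2$, which gives $\frac{\bar\sigma^2\log(1/\delta)}{nT}\le\sigma^2$.
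\end{proof}

\section{Proofs for Strongly Convex Costs}\label{app:sc}

\begin{proof}[Proof of Lemma~\ref{lm:contract}]
Let $\bg=\nbf(\bx)-\nbf(\by)$. Expanding the squares and using~\eqref{eq:split},
\[
\|\bar v\|^2+cD(\bv)=\|\bar h\|^2+cD(\bh)-2\alpha\langle\bg,\bh\rangle_n+2\alpha(1-c)\langle\tilde\bg,\tilde\bh\rangle_n+\alpha^2\big(\|\bar g\|^2+cD(\bg)\big).
\]
Bound the last three terms using, respectively, Proposition~\ref{pr:convex}, Young's inequality and the step-size condition:
\[
2\langle\bg,\bh\rangle_n\ge\mu\|\bh\|_n^2+\frac{\|\bar g\|^2+D(\bg)}{L},\qquad
2\langle\tilde\bg,\tilde\bh\rangle_n\le LD(\bh)+\frac{D(\bg)}L,\qquad \alpha^2\le\frac\alpha L .
\]
All terms containing $\bg$ cancel. What remains is $\|\bar h\|^2+c'D(\bh)-\alpha\mu\|\bh\|_n^2$, where $c'=c+(1-c)\alpha L\le\min\{1,c+\alpha L\}$. The claim follows because $\|\bh\|_n^2\ge\|\bar h\|^2+c'D(\bh)$.
\end{proof}

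\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Put $a=6/\mu$ and $\gamma_t=(t-1+t_0)^3$. Then $\alpha_t\le1/L$, and Bernoulli's inequality gives $(1-\alpha_t\mu)\gamma_{t+1}\le\gamma_t$. Let $y^1=\bar x^1$ and $y^{t+1}=y^t-\alpha_t\nabla f(y^t)$. By Proposition~\ref{pr:convex},
\begin{equation}\label{eq:gd}
f(y^t)-f^\star\le\Delta_f\,\gamma_1/\gamma_t,\qquad \|y^t-x^\star\|^2\le R^2\gamma_1/\gamma_t .
\end{equation}
Define $\omega_T=1$ and $\omega_t=\min\{1,\lambda\omega_{t+1}+\alpha_tL\}$ for $t<T$. We use Lemma~\ref{lm:transfer} with
\[
N=T,\qquad \phi_t=\gamma_t\|\cdot-y^t\|^2,\qquad \beta_t=2\gamma_t,\qquad q_t=\gamma_t\omega_t,\qquad H=0 .
\]

\emph{The Lyapunov inequality.} Fix $t<T$ and $\bx$, and let $\bu=\bx-\alpha_t\nbf(\bx)$. In Lemma~\ref{lm:contract} take $\by=(y^t,\dots,y^t)$, $\alpha=\alpha_t$ and $c=\lambda\omega_{t+1}$. Then $\bu=\bv+\by-\alpha_t\nbf(\by)$, so $\bar u-y^{t+1}=\bar v$ and $D(\bu)=D(\bv-\alpha_t\nbf(\by))$. Also $\|\nbf(\by)\|_n^2\le2\zeta^2+2L^2R^2\gamma_1/\gamma_t$, by (A3) and~\eqref{eq:gd}. Hence~\eqref{eq:young} and Lemma~\ref{lm:contract} give
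\[
\phi_{t+1}(\bar u)+\rho q_{t+1}D(\bu)\le\gamma_{t+1}\big(\|\bar v\|^2+cD(\bv)\big)+b_t\le\gamma_t\big(\|\bar x-y^t\|^2+\omega_tD(\bx)\big)+b_t,
\]
where $b_t=\frac{4\lambda^2}{1-\lambda}p_t(\zeta^2+L^2R^2\gamma_1/\gamma_t)$. This is~\eqref{eq:lyap}.

\emph{The constants.} Since $\gamma_{t+1}\alpha_t^2=a^2(t+t_0)$ and $\omega_{t+1}\le1$, we have $S\le2a^2\sigma^2\tau^2/n$ and $p_t\le a^2\tau$. As $\alpha_t$ decreases, backward induction gives $\omega_t\le\lambda^{T-t}+\frac{\alpha_tL}{1-\lambda}$, with $0^0=1$. Therefore
\[
p_t\le a^2\Big((t+t_0)\lambda^{T-1-t}+\frac{6\kappa}{1-\lambda}\Big).
\]
Using also $(t+t_0)\gamma_1/\gamma_t\le2t_0$ and $\sum_{t\ge1}\gamma_1/\gamma_t\le1+t_0/2\le t_0$, we get
\[
\sum_{t<T}p_t\le\frac{7a^2\kappa\tau}{1-\lambda},\qquad
\sum_{t<T}p_t\frac{\gamma_1}{\gamma_t}\le\frac{8a^2\kappa t_0}{1-\lambda}.
\]

\emph{Conclusion.} We have $V_1(\bx^1)\le t_0^3\Delta_x$ and $\rho\le2\lambda^2$. By Lemma~\ref{lm:transfer}, with probability at least $1-\delta$,
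\begin{align*}
V_T(\bx^T)=\bigO\bigg(&t_0^3\Delta_x+\frac{a^2\sigma^2\tau^2\log(2/\delta)}{n}+\frac{a^2\kappa\lambda^2L^2R^2t_0}{(1-\lambda)^2}\\
&+\frac{a^2\lambda^2\tau}{1-\lambda}\Big(\kappa\sigma^2+\frac{\kappa\zeta^2}{1-\lambda}+\frac{\bar\sigma^2\log(1/\delta)}n\Big)\bigg).
\end{align*}
Because $\omega_T=1$, we have $V_T(\bx^T)=\frac{\gamma_T}n\sum_i\|x_i^T-y^T\|^2$. Proposition~\ref{pr:smooth}, applied to $f-f^\star$, and~\eqref{eq:gd} now give
\[
\frac1n\sum_i\big(f(x_i^T)-f^\star\big)\le2\big(f(y^T)-f^\star\big)+\frac Ln\sum_i\|x_i^T-y^T\|^2\le\frac{2t_0^3\Delta_f+LV_T(\bx^T)}{\gamma_T}.
\]
The theorem follows from $\gamma_T=(\tau-1)^3\ge\tau^3/2$ and $La^2=36\kappa/\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
In Theorem~\ref{thm:sc}, use $\Delta_x=0$, $\frac{\kappa\sigma^2}\mu\le\nu^{-1}$ and $\frac{\kappa\lambda^2\bar\sigma^2}{\mu(1-\lambda)\tau}\le1\le\nu^{-1}$.
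\end{proof}

\section{On the Printed Statements}\label{app:printed}

We list the four places where Corollaries~\ref{cor:nc} and~\ref{cor:sc} depart from the printed theorems of \citet{AS}. In their notation, $n\zeta^2=\|\nbf^\star\|^2$ and $nR^2=\|\bx^1-\bx^\star\|^2$. All the examples have $d=1$.

\textbf{The power of $\lambda$ in their Theorem 3.4.} The last constraint on $C$ is printed with $\lambda^2$, while the proof imposes it with $\lambda^{2/3}$. The printed version holds for $\delta\ge e^{-T}$, by Corollary~\ref{cor:nc}, but not in general. Take $f_i(x)=x^2/2$, $\bx^1=0$, $T=2$, and $W=\lambda I+(1-\lambda)J$ with $\lambda=n^{-1/6}$. Give user~1 the noise $ng/2$, where $g$ is standard normal, and $\sigma_1=n$. Give the other users no noise and $\sigma_i=1$. The printed constraints allow $C$ and $\alpha$ of order one, and the claimed bound at $\delta=1/n$ is $\bigO(n^{2/3})$. However, the left-hand side is at least $\alpha^2n^{2/3}g^2/8$, and $\mathbb P(g^2\ge\log n)>1/n$ for large $n$.

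\textbf{The initial gap in their Theorem 3.7.} The full bound in their appendix contains $(2+t_0)^3\Delta_f/(n\tau^3)$. The division by $n$ arises because the initial value $n(1+t_0)\Delta_f$ of their process is substituted without its factor $n$. It cannot be kept. With $W=J$, identical costs and $T=1$, the left-hand side equals $\Delta_f$, while the printed bound tends to zero as $n\to\infty$.

\textbf{The first step-sizes in their Theorem 3.7.} The proof invokes their Lemma 3.1, which requires $\alpha_t\le\frac1{2L}$ and hence $t_0\ge6\kappa$. The printed conditions imply $t_0\ge6\kappa$ when $\lambda\ge1/7$, but not always. An explicit bound of this form needs some such condition. With $W=J$, $t_0=6$, no noise and $f_i(x)=Lx^2/2$, the first step multiplies the optimality gap by $(6\kappa/7-1)^2$.

\textbf{The coefficient of $\tau^{-2}$ in their Theorem 3.7.} Their proof yields the coefficient $\kappa^2/\mu$, through its constant $G_2$, and so does ours. It is printed as $L(1+L)$ in their main text and as $\kappa(1+L)/\mu$ in their appendix. For $\mu\ge1$ both are at least $\kappa^2/\mu$, so Corollary~\ref{cor:sc} gives both. For small $\mu$, neither proof gives these coefficients on $\sigma^2$ together with the listed higher-order terms, and we do not claim them.

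The first of them is in fact false in that form. Take $f_i(x)=\mu x^2/2$, $\bx^1=0$, $W=(I+J)/2$, noise $\pm\sqrt\mu$ and $T=2$. The left-hand side is then surely at least $4/\tau^2$. With $\mu=1/\tau$, $n=\tau^3$, $\delta=1/2$ and integer $t_0\to\infty$, the claimed bound is $\bigO(\tau^{-3}\log\tau)$.

\textbf{Recovering the main-text version.} Theorem 3.7 in their main text does not display its higher-order terms. If these may be any $K\log(2/\delta)/\tau^3$, with $K$ independent of $T$ and $\delta$, then that statement follows from Theorem~\ref{thm:sc} exactly as printed. The coefficient of $\tau^{-2}$ is then immaterial, since $b/\tau^2\le1/(n\tau)+nb^2/\tau^3$ for every $b\ge0$, and $\nu\le1$.

It remains to allow $t_0<6\kappa$. Let $k=\lceil6\kappa\rceil+1$ and $\bx^\star=(x^\star,\dots,x^\star)$. By~\eqref{eq:dsgd},
\[
\|\bx^{t+1}-\bx^\star\|_n\le(1+\alpha_tL)\|\bx^t-\bx^\star\|_n+\alpha_t\big(\zeta+\|\bz^t\|_n\big).
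\]
Markov's inequality, (A4) and a union bound over the first $k$ iterations give $\max_{t\le k}\|\bx^t-\bx^\star\|_n^2\le K'\log(2/\delta)$ with probability at least $1-\delta/2$, for some $K'$ independent of $T$ and $\delta$. This settles $T\le k$. For $T>k$, condition on $\F_k$ and apply Theorem~\ref{thm:sc}, with $\delta/2$, to the run started at time $k$. That run has offset $t_0+k-1\ge6\kappa$ and the same $\tau$, and its initial point enters only the terms of order $\tau^{-3}$.

\end{document}
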